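\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,lmodern,hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bL}{\bar{\mathcal{L}}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[StPINNs for bounded measurable drift]{Quasi-optimality of StPINNs for stochastic differential equations with bounded measurable drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a C\'ea-type theorem for stochastic physics-informed neural networks (StPINNs) that holds for every bounded Borel drift, in every dimension, whenever the additive L\'evy noise has a nondegenerate Gaussian part. The least-squares loss cannot give such a result. We replace it by a loss in which a Brownian bridge is resampled on a random interval.
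\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
The subject of this paper is the stochastic differential equation
\begin{equation}\label{sde}
\left\{\begin{array}{l} dX(t)=a(t,X(t))\,dt+\sigma\,dL(t),\quad t\in[0,T],\\ X(0)=x_0,\end{array}\right.
\end{equation}
with $x_0\in\R^d$, $\sigma\in\R^{d\times m}$, an $m$-dimensional L\'evy process $L$, and a Borel drift $a$. Baranek and Przyby\l owicz \cite{BP} introduced StPINNs, which approximate $Y=X-\sigma L$ by a neural network fed with $n$ values of $L$. The network is trained on the least-squares loss
\[
\bL(y)=\E\|y(0)-x_0\|^2+\E\int_0^T\|y'(t)-a(t,y(t)+\sigma L(t))\|^2dt .
\]
Their main result, Theorem 1 in \cite{BP}, assumes that $a$ is continuous and globally Lipschitz in space, that the networks are adapted, and that bridges of $L$ can be simulated exactly. It states that a minimizer of the loss is, up to a constant factor, as close to $Y$ as the best network, in the norm
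\[
\|y\|_1=\Bigl(\E\sup_{t\le T}\|y(t)\|^2\Bigr)^{1/2}+\Bigl(\E\int_0^T\|y'(t)\|^2dt\Bigr)^{1/2}.
\]
Remark 1 in \cite{BP} suggests using the method for discontinuous drifts as well, but the proof of the theorem rests on the Lipschitz constant. This raises the following question.

\medskip\noindent
{\it Is there a loss, computable from a few values of the residual, whose minimizers are quasi-optimal for every bounded measurable drift?}
\medskip

We show that there is, provided that the Gaussian part of $\sigma L$ is nondegenerate. Both the loss and the norm differ from those in \cite{BP}. A change of loss is unavoidable: already for a step function $a$, the loss $\bL$ can prefer a network with error of order $\sqrt\varepsilon$ to one with error of order $\varepsilon$ (Proposition \ref{prop_fail}).

For Wiener noise and bounded Borel drift, strong well-posedness is due to Veretennikov \cite{Ver}. Davie \cite{Davie} proved uniqueness for the associated random ODE, and we use his basic moment estimate. For singular drifts, Galeati and Ling \cite[Proposition 2.11]{GL} bound the error of a perturbed solution in terms of the perturbation. A C\'ea-type theorem also requires the converse bound, in the same norms. Losses with such two-sided bounds are called variationally correct, see \cite{CDG} for nonlinear elliptic problems and \cite{Mar} for randomly sampled weak norms. The Euler scheme has strong order $(1+\alpha)/2-\varepsilon$ for $\alpha$-H\"older drift \cite{BDG} and $1/2-\varepsilon$ for bounded drift \cite{DGL}, and matching lower bounds are given in \cite{EMY}. These upper bounds concern one scheme and say nothing about minimizers over a family of networks. We know of no earlier C\'ea-type theorem for \eqref{sde} with a merely measurable drift.

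In this paper we construct a loss $\cJ$ and a norm $\tn{\cdot}$, the latter independent of $a$, such that
\[
C^{-1}\tn{y-Y}\le\cJ(y)^{1/2}\le C\tn{y-Y}
\]
for all adapted $y$ whose derivative obeys a fixed bound. The constant depends on the drift only through $\sup\|a\|$, and it does not depend on the jumps of $L$. The norm is weaker than $\|\cdot\|_1$ and controls the mean square errors on $[0,T]$ and at $T$. Five values of the residual give an unbiased sample of $\cJ$. A variant of the loss, which needs the residual along the whole trajectory, controls the uniform error too. Quasi-optimality follows (Theorem \ref{thm_cea}). It requires neither L\'evy bridges nor moments of $L$, and it also holds for all equations treated in \cite{BP}. We then obtain the rate $n^{-(1+\alpha)/2}\sqrt{\ln n}$ for $\alpha$-H\"older drifts, where $\alpha=0$ stands for measurable ones (Theorem \ref{thm_rate}).

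Several ideas in the proof come from elsewhere. Splitting an integral into a frozen term and a remainder is taken from controlled rough paths \cite{Gub}, and treating the conditionally centered part by martingale inequalities is the idea of stochastic sewing \cite{Le}. Deterministic integration at the critical smoothness $1/2$ is studied in \cite{FS}. Resampled Brownian bridges were used to prove lower error bounds in \cite{MY}. Our contribution is to put the bridge average inside a Sobolev norm of order $1/2$. This removes a logarithmic divergence (Remark \ref{rem_log}) and still leaves a norm strong enough for integration.

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean and Frobenius norms. For an interval $J=[s,t]\subset[0,T]$ and a process $e$ we set $|J|=t-s$ and $e_J=e(t)-e(s)$. Constants $C$ may change from line to line.

We fix a decomposition $L=AW+Z$, where $A\in\R^{m\times d}$, $W$ is a standard $d$-dimensional Wiener process, and $Z$ is a L\'evy process independent of $W$. The choice $A=0$ is always possible. We use the following assumptions:
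\begin{itemize}
\item[(A1)] $a$ is continuous,
\item[(A2)] $\|a(t,x)-a(t,x')\|\le L_a\|x-x'\|$ for all $t,x,x'$,
\item[(A3)] $a$ is Borel measurable and $\|a(t,x)\|\le D_0$ for all $t,x$, where $D_0>0$,
\item[(A4)] the matrix $\Sigma=\sigma A$ is invertible.
\end{itemize}
We speak of the {\it Lipschitz case} if (A1), (A2) hold, as in \cite{BP}, and of the {\it measurable case} if (A3), (A4) hold. If $Q$ is the Gaussian covariance matrix of $L$ and $\sigma Q\sigma^\top$ is invertible, then (A4) can be arranged. Indeed, let $\Sigma=(\sigma Q\sigma^\top)^{1/2}$, let $\Sigma W$ be the Gaussian part of $\sigma L$, and take $A=Q\sigma^\top\Sigma^{-1}$.

For $J=[s,t]$ consider the completed $\sigma$-fields
\[
\G_s=\sigma(Z)\vee\sigma(W(u):u\le s),\qquad \G^J=\sigma(Z)\vee\sigma(W(u):u\notin(s,t)),
\]
with conditional expectations $\E_s$ and $\E^J$. Let $\tilde W$ be a Wiener process independent of $(W,Z)$. Put $W^J=W$ outside $J$ and
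\begin{equation}\label{resample}
W^J(u)=W(s)+\tilde W_{[s,u]}+\frac{u-s}{t-s}\,(W_J-\tilde W_J),\qquad u\in J.
\end{equation}
Given $\G^J$, the processes $W$ and $W^J$ are independent and identically distributed. Thus $\E^J$ replaces $W$ by $W^J$ and integrates over $\tilde W$, which provides versions that are jointly measurable in $(J,\omega)$. We have $\G_s\subset\G^J\subset\G^{J'}$ for $J'\subset J$, and $\E^J$ preserves $\G_t$-measurability. We abbreviate
\[
\hat e_J=\E^Je_J .
\]

Let $\A$ be the space of $(\G_t)$-adapted $\R^d$-valued processes with absolutely continuous trajectories and deterministic initial value. It contains the adapted networks of \cite{BP}. Let $\A_K$ consist of those $y\in\A$ with $\|y'\|\le K$.

For $J=[s,t]$ define a measure $\mu_J$ on the subintervals of $J$ by
\begin{equation}\label{mu}
\begin{split}
\int\phi\,d\mu_J&=\int_J\int_0^\infty\phi\bigl([(v-h)\vee s,v]\bigr)\frac{dh}{h^2}\,dv\\
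&=\iint_{s<p<q<t}\frac{\phi([p,q])}{(q-p)^2}\,dp\,dq+\int_s^t\frac{\phi([s,q])}{q-s}\,dq .
\end{split}
\end{equation}
For $e\in\A$, and likewise for real-valued $e$, put
\[
\varphi_e(J)=\E\|\hat e_J\|^2+|J|^{1/3}\,\E\|e_J\|^2,\qquad [e]_J^2=\int\varphi_e\,d\mu_J,
\]
with $\varphi_e(J)=\infty$ if $e_J\notin L^2(\Omega)$. Fix $\Theta=\{T\}$ or $\Theta=[0,T]$. Unless stated otherwise, the results hold for both choices. Our norm is
\begin{equation}\label{norm}
\tn{e}^2=\|e(0)\|^2+\E\sup_{t\in\Theta}\|e_{[0,t]}\|^2+[e]_{[0,T]}^2\in[0,\infty].
\end{equation}

\begin{fact}\label{fact_emb}
There is $C=C(T)$ such that for all $e\in\A$
\[
C^{-1}\Bigl(\E\|e(T)\|^2+\E\int_0^T\|e(t)\|^2dt\Bigr)\le\tn{e}^2\le C\|e\|_1^2 .
\]
\end{fact}
\begin{proof}
The last term in \eqref{mu} gives $[e]_{[0,T]}^2\ge\int_0^Tq^{-2/3}\E\|e_{[0,q]}\|^2dq$. Since $T\in\Theta$, the lower bound follows. For the upper bound, use $\varphi_e(J)\le C|J|\int_J\E\|e'(u)\|^2du$ and
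\begin{equation}\label{dens}
\int|J|\mathbf 1_J(u)\,\mu_{[0,T]}(dJ)\le\int_0^T\!\!\int_0^T\frac{dx\,dx'}{x+x'}+T\le3T,\qquad u\in[0,T].
\end{equation}
\end{proof}

\section{The RODE with a measurable right-hand side}
As in \cite{BP}, we pass to $Y=X-\sigma L$, which solves the random ordinary differential equation (RODE)
\begin{equation}\label{rode}
Y(t)=x_0+\int_0^ta(u,Y(u)+\sigma L(u))\,du .
\end{equation}
In both cases \eqref{rode} has a unique solution in $\A$. In the measurable case, Girsanov's theorem gives a weak solution. Pathwise uniqueness follows from \cite{Ver}, applied given $Z=z$ to the bounded Borel drift $a(t,x+\sigma z(t))$. The Yamada--Watanabe theorem \cite{Kurtz} then gives adaptedness, so $Y\in\A_{D_0}$.

For $y\in\A$ define
\begin{gather*}
r_y(t)=y'(t)-a(t,y(t)+\sigma L(t)),\qquad R_y(t)=y(0)-x_0+\int_0^tr_y(u)\,du,\\
I_y(t)=\int_0^t\bigl(a(u,y(u)+\sigma L(u))-a(u,Y(u)+\sigma L(u))\bigr)du .
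\end{gather*}
Then
\begin{equation}\label{split}
y-Y=R_y+I_y .
\end{equation}
The aim of this section is to bound $I_y$ in terms of $y-Y$.

We begin with the linearized problem. In Lemmas \ref{lem_F}--\ref{lem_lin} the trajectory of $Z$ is frozen, so only $W$ is random. The function $b:[0,T]\times\R^d\to[-1,1]$ is Borel, and smooth in space with bounded derivatives. The symbol $\partial$ denotes one spatial partial derivative. We fix $\psi\in\A_K$ and put
\[
F(t)=\int_0^t\partial b(u,W(u)+\psi(u))\,du,\qquad g_J(x,x')=\E\int_J\partial b(u,\beta(u))\,du,
\]
where $\beta$ is a Brownian bridge on $J$ from $x$ to $x'$. The constants in these lemmas depend only on $d,T,K$. In particular, they do not depend on the derivatives of $b$. The auxiliary Lemmas \ref{lem_gir}--\ref{lem_fef} are proved in the Appendix.

\begin{lemma}\label{lem_F}
Let $J=[s,t]$. Almost surely:
\begin{itemize}
\item[(i)] $\E_s\sup_{u\in J}F_{[s,u]}^2\le C|J|$,
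\item[(ii)] $|\hat F_J|\le C|J|^{1/2}$,
\item[(iii)] $|\hat F_J-g_J(W(s)+\psi(p),W(t)+\psi(p))|\le C(t-p)^{3/4}$ for $p\in[0,s]$,
\item[(iv)] $\displaystyle\E_s\iint_{s<p<q<t}\frac{\hat F_{[p,q]}^2}{(q-p)^2}\,dp\,dq\le C|J|$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $h=|J|$, $\xi=W+\psi$ and $\xi^0=W+\psi(\cdot\wedge s)$. Define $F^0$ like $F$, with $\xi^0$ in place of $\xi$.

Davie's estimate \eqref{davie} and Kolmogorov's criterion give $\E_s\sup_{u\in J}(F^0_{[s,u]})^4\le Ch^2$. Lemma \ref{lem_gir}, applied given $\G_s$ with $\vartheta=\psi'$, yields (i).

Next we condition on $\G^J$. On $J$ we have $dW(u)=\frac{W(t)-W(u)}{t-u}du+dB(u)$, where $B$ is a Wiener process for the filtration $(\G^J\vee\G_u)_{u\in J}$. Hence
\[
d\xi(u)=\frac{\xi^0(t)-\xi(u)}{t-u}\,du+dB(u)+\vartheta(u)\,du,\qquad \vartheta(u)=\psi'(u)+\frac{\psi_{[s,u]}}{t-u}.
\]
The bridge $\xi^0$ solves the same linear equation with $\vartheta=0$, and $\xi^0(s)=\xi(s)$. Since $\|\vartheta(u)\|\le Kh/(t-u)$, we have $\int_s^{t-\delta}\|\vartheta\|^2du\le K^2h^2/\delta$ for $\delta\in(0,h]$. Lemma \ref{lem_gir} and Lemma \ref{lem_bridge}(a) therefore give
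\begin{equation}\label{compare}
\bigl|\E^JF_{[s,t-\delta]}-\E^JF^0_{[s,t-\delta]}\bigr|\le Ch^{1/2}\bigl(\exp(K^2h^2/\delta)-1\bigr)^{1/2}.
\end{equation}

Take $\delta=h/2$ and use Lemma \ref{lem_bridge}(a) once more. We get $|\hat F_J|\le Ch^{1/2}+\E^J|\hat F_{J'}|$, where $J'$ is the right half of $J$. Iterate this inequality. The last term tends to zero because $\partial b$ is bounded, and the geometric series gives (ii).

Now take $\delta=h^{3/2}T^{-1/2}$. The right-hand side of \eqref{compare} is at most $Ch^{3/4}$. By (ii) and the tower property, $|\E^JF_{[t-\delta,t]}|$ and $|\E^JF^0_{[t-\delta,t]}|$ are at most $C\delta^{1/2}\le Ch^{3/4}$. As $\E^JF^0_J=g_J(\xi^0(s),\xi^0(t))$, this proves (iii) for $p=s$. The general case follows from Lemma \ref{lem_bridge}(b) and $\|\psi_{[p,s]}\|\le K(s-p)$.

By (iii) and Lemma \ref{lem_bridge}(b), we also have $|\hat F_{[p,q]}-g_{[p,q]}(\xi(p),\xi(q))|\le C(q-p)^{3/4}$. So the integral in (iv) is at most $2S_J(\xi)+Ch^{3/2}$, with the functional $S_J$ of Lemma \ref{lem_bridge}(c). Given $\G_s$, the process $\xi^0$ on $J$ is a mixture of bridges, whence $\E_sS_J(\xi^0)^2\le Ch^2$. Lemma \ref{lem_gir} with $\vartheta=\psi'$ gives $\E_sS_J(\xi)\le Ch$.
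\end{proof}

\begin{remark}\label{rem_log}
The bridge average is essential in (iv). Let $d=1$, $\psi=0$ and $b(u,x)=\sin kx$. Then $\E[F'(u)F'(v)]\ge\frac12k^2\exp(-k^2|u-v|/2)$, so $\E F_J^2\ge c|J|$ whenever $|J|\ge k^{-2}$. With $F$ in place of $\hat F$, the expected value of the integral would grow at least like $\ln k$.
\end{remark}

In the next two lemmas $e$ is a real-valued adapted process, with deterministic $e(0)$, whose trajectories have a common Lipschitz constant. That constant does not enter the estimates.

\begin{lemma}\label{lem_rem}
For $J=[s,t]$ let $D_J(u)=\int_s^u(e(x)-e(s))\,dF(x)$. Then
\[
\E\sup_{u\in J}D_J(u)^2\le C|J|^{2/3}[e]_J^2 .
\]
\end{lemma}
\begin{proof}
Let $\ell=|J|$. For $v\in J$ and $h>0$ write
\[
p=(v-h)\vee s,\quad q=(v+h)\wedge t,\quad \bar h=h\wedge\ell,\quad \varrho(h)^2=\int_J\E e_{[p,v]}^2\,dv .
\]
For $x<u$ we have $\int_x^u\max\{v-x,u-v\}^{-1}dv=2\ln2$. Multiplying by $e'(x)$ and integrating over $x\in(s,u)$, we obtain
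\begin{equation}\label{rep}
e_{[s,u]}=\frac1{2\ln2}\int_s^u\int_{u-v}^\infty e_{[p,v]}\,\frac{dh}{h^2}\,dv .
\end{equation}
Integration against $dF$ gives
\begin{equation}\label{repD}
D_J(u)=\frac1{2\ln2}\int_0^\infty\int_s^ue_{[p,v]}F_{[v,q\wedge u]}\,dv\,\frac{dh}{h^2}.
\end{equation}
All these integrals converge absolutely, since $e$ and $F$ are Lipschitz. Put
\[
\tilde F=\E_vF_{[v,q]}=\E_v\hat F_{[v,q]},\qquad G=\E_v\,g_{[v,q]}\bigl(W(v)+\psi(p),W(q)+\psi(p)\bigr).
\]
By Lemma \ref{lem_F}(ii),(iii), we have $|\tilde F|+|G|\le C\bar h^{1/2}$ and $|\tilde F-G|\le C\bar h^{3/4}$. The variable $G$ is a function of $W(v)+\psi(p)$, so it is $\G^{[p,v]}$-measurable. The product $e_{[p,v]}F_{[v,q\wedge u]}$ in \eqref{repD} is the sum of
\begin{align*}
\Xi_1&=e_{[p,v]}(F_{[v,q]}-\tilde F)+(e_{[p,v]}-\hat e_{[p,v]})G, & \Xi_2&=-e_{[p,v]}F_{[q\wedge u,q]},\\
\Xi_3&=(e_{[p,v]}-\hat e_{[p,v]})(\tilde F-G), & \Xi_4&=\hat e_{[p,v]}\tilde F .
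\end{align*}
We claim that, for fixed $h$ and $i=1,2,3$,
\begin{equation}\label{three}
\E\sup_{u\in J}\Bigl(\int_s^u\Xi_i\,dv\Bigr)^2\le C\ell^{1/2}\bar h^{3/2}\varrho(h)^2 .
\end{equation}

The variable $\Xi_1=\Xi_1(v)$ is $\G_q$-measurable. Its first summand is annihilated by $\E_v$ and its second by $\E^{[p,v]}$, so $\E_p\Xi_1=0$. Lemma \ref{lem_F}(i) gives $\E\Xi_1^2\le C\bar h\,\E e_{[p,v]}^2$. Let $J_0=J\cap[s,s+2h)$, and set $\Xi_1(v)=0$ for $v>t$. For $v_0\in J_0$ the variables $\Xi_1(v_0+2jh)$, $j\ge0$, are martingale differences, and
\[
\sup_{u\in J}\Bigl|\int_s^u\Xi_1\,dv\Bigr|\le\int_{J_0}\max_k\Bigl|\sum_{j=0}^k\Xi_1(v_0+2jh)\Bigr|\,dv_0 .
\]
By the Cauchy--Schwarz and Doob inequalities, the left-hand side of \eqref{three} is at most $4|J_0|\int_J\E\Xi_1^2\,dv\le C\bar h^2\varrho(h)^2$.

The term $\Xi_2$ vanishes unless $v>u-h$. Hence, for all $u\in J$,
\[
\Bigl(\int_s^u\Xi_2\,dv\Bigr)^2\le4\bar h\int_Je_{[p,v]}^2\sup_{x\in[v,q]}F_{[v,x]}^2\,dv .
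\]
By Lemma \ref{lem_F}(i), the right-hand side has expectation at most $C\bar h^2\varrho(h)^2$. For $\Xi_3$, the Cauchy--Schwarz inequality gives the bound $C\ell\bar h^{3/2}\varrho(h)^2$. Since $\bar h\le\ell\le T$, the claim follows.

The first line of \eqref{mu} shows that $\int_0^\infty\varrho(h)^2h^{-5/3}dh\le\frac32[e]_J^2$. By \eqref{three} and the Minkowski and Cauchy--Schwarz inequalities, $\Xi_1,\Xi_2,\Xi_3$ contribute to $\E\sup_uD_J(u)^2$ at most
\[
C\ell^{1/2}\int_0^\infty\bar h^{3/2}h^{-7/3}dh\int_0^\infty\varrho(h)^2h^{-5/3}dh\le C\ell^{2/3}[e]_J^2 .
\]

Finally, the contribution of $\Xi_4$ to \eqref{repD} is bounded, uniformly in $u$, by $\int_Jf_1f_2\,dv$. Here $f_1,f_2\ge0$ are the bounded adapted processes given by
\begin{align*}
f_1(v)^2&=\int_0^\infty\hat e_{[p,v]}^2\frac{dh}{h^2},\\
f_2(v)^2&=\int_0^\infty\tilde F^2\frac{dh}{h^2}=\int_v^t\frac{(\E_v\hat F_{[v,x]})^2}{(x-v)^2}\,dx+\frac{(\E_v\hat F_{[v,t]})^2}{t-v}.
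\end{align*}
We have $\E\int_Jf_1^2\,dv\le[e]_J^2$. Jensen's inequality and Lemma \ref{lem_F}(ii),(iv) give $\E_u\int_u^tf_2^2\,dv\le C\ell$ for all $u\in J$. By Lemma \ref{lem_fef}, $\E(\int_Jf_1f_2\,dv)^2\le C\ell[e]_J^2$.
\end{proof}

From now on we write $\Lambda_e(t)=\|e(0)\|^2+[e]_{[0,t]}^2$.

\begin{lemma}\label{lem_lin}
The process $I(t)=\int_0^te\,dF$ satisfies, for all $t\in[0,T]$,
\begin{equation}\label{volterra}
\E\sup_{u\le T}\|I(u)\|^2\le C\Lambda_e(T),\qquad [I]_{[0,t]}^2\le C\int_0^t\frac{\Lambda_e(v)}{(t-v)^{3/4}}\,dv .
\end{equation}
\end{lemma}
\begin{proof}
Since $I=e(0)F+D_{[0,T]}$, the first bound follows from Lemmas \ref{lem_F}(i) and \ref{lem_rem}.

For the second, let $\mu=\mu_{[0,t]}$ and $\kappa(v)=\int_0^\infty\varphi_e([(v-h)\vee0,v])h^{-2}dh$, so that $\Lambda_e(u)=e(0)^2+\int_0^u\kappa(v)\,dv$. By Fubini's theorem it suffices to show that
\begin{equation}\label{goal}
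[I]_{[0,t]}^2\le C\Bigl(t^{1/4}e(0)^2+\int_0^t(t-v)^{1/4}\kappa(v)\,dv\Bigr).
\end{equation}
For $J=[p,q]$ we have $I_J=e(p)F_J+D_J(q)$, and $e(p)$ is $\G_p$-measurable. Lemmas \ref{lem_F}(i) and \ref{lem_rem} give
\begin{equation}\label{two}
[I]_{[0,t]}^2\le C\,\E\int e(p)^2\,\nu(dJ)+C\int|J|^{2/3}[e]_J^2\,\mu(dJ),
\end{equation}
where $\nu(dJ)=(\hat F_J^2+|J|^{4/3})\mu(dJ)$ is a random measure.

Consider the last term. By \eqref{mu}, the measure $\int|J|^{2/3}\mu_J(\cdot)\,\mu(dJ)$ has a density with respect to $\mu$. At $[0,q]$ it equals $\int_q^tv^{-1/3}dv$, and at $[p,q]$ with $p>0$ it equals
\[
\int_q^t\Bigl(\int_0^p(v-s)^{-4/3}ds+v^{-1/3}+(q-p)(v-p)^{-4/3}\Bigr)dv .
\]
Both expressions are at most $5\int_q^t(v-q)^{-1/3}dv$. Thus the last term of \eqref{two} is at most $C\int_0^t(t-q)^{2/3}\kappa(q)\,dq$.

We turn to the first term. Lemma \ref{lem_F}(ii),(iv) shows that the total mass of $\nu$ has expectation at most $Ct$. Moreover, for $0<v<v+x\le t$,
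\[
\E_v\,\nu\{[p,q]:v<p\le v+x\}\le Cx\bigl(1+\ln(T/x)\bigr)\le Cx^{3/4}.
\]
Here we used (iv) on $[v,(v+2x)\wedge t]$ for the intervals of length at most $x$, and (ii) for the longer ones. Summing over $x=2^{-j}(t-v)$, $j\ge0$, we get
\begin{equation}\label{carleson}
\E_v\int_{\{p>v\}}(p-v)^{-1/2}\,\nu(dJ)\le C(t-v)^{1/4}.
\end{equation}
The variable $\Phi(v)=\int_0^\infty e_{[(v-h)\vee0,v]}^2h^{-5/3}dh$ is $\G_v$-measurable, and $\E\Phi(v)\le\frac32\kappa(v)$. Formula \eqref{rep} with $s=0$ and two applications of the Cauchy--Schwarz inequality yield
\[
e_{[0,p]}^2\le C\Bigl(\int_0^p\frac{\Phi(v)^{1/2}}{(p-v)^{2/3}}\,dv\Bigr)^2\le C\int_0^p\frac{\Phi(v)}{(p-v)^{1/2}}\,dv .
\]
Combining this with \eqref{carleson}, we arrive at
\[
\E\int e(p)^2\,\nu(dJ)\le Ct\,e(0)^2+C\int_0^t(t-v)^{1/4}\kappa(v)\,dv .
\]
This proves \eqref{goal}.
\end{proof}

\begin{proposition}\label{prop_I}
In the measurable case, \eqref{volterra} holds with $I=I_y$ and $e=y-Y$ for every $y\in\A_K$. The constant depends only on $d,T,K,D_0,\|\Sigma^{-1}\|$.
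\end{proposition}
\begin{proof}
Since $W$ and $Z$ are independent, it is enough to prove the bounds given $Z=z$ and then integrate over $z$. Fix a coordinate $k$ and put $b(u,x)=D_0^{-1}a_k(u,\Sigma x+\sigma z(u))$. For $\theta\in[0,1]$ let $\psi^\theta=\Sigma^{-1}(\theta y+(1-\theta)Y)$. Its derivative is bounded by $\|\Sigma^{-1}\|\max\{K,D_0\}$. The $k$th coordinate of $I_y(t)$ is
\[
D_0\int_0^t\bigl(b(u,W(u)+\psi^1(u))-b(u,W(u)+\psi^0(u))\bigr)du .
\]
If $b$ is replaced by a spatial mollification $b^\varepsilon$, this expression becomes
\[
D_0\sum_{i=1}^d\int_0^1\int_0^t(\Sigma^{-1}e(u))_i\,\partial_ib^\varepsilon(u,W(u)+\psi^\theta(u))\,du\,d\theta .
\]
By Lemma \ref{lem_lin} and Minkowski's inequality, it satisfies \eqref{volterra} uniformly in $\varepsilon$.

For $u>0$ the law of $W(u)+\psi^\theta(u)$ is absolutely continuous, by Girsanov's theorem. Since $b^\varepsilon\to b$ boundedly and almost everywhere, $\int_0^T|b^\varepsilon-b|(u,W(u)+\psi^\theta(u))\,du\to0$ in $L^2(\Omega)$ for $\theta=0,1$. Fatou's lemma finishes the proof.
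\end{proof}

\section{Solving the SDE by minimizing a resampled loss}
\subsection{Theoretical loss function}
We measure the integrated residual in the norm \eqref{norm}:
\[
\cJ(y)=\tn{R_y}^2,\qquad y\in\A .
\]

\begin{proposition}[Consistency]\label{prop_cons}
There is $C\in(0,\infty)$ such that
\[
C^{-1}\tn{y-Y}\le\cJ(y)^{1/2}\le C\tn{y-Y}
\]
\begin{itemize}
\item[(i)] for all $y\in\A_K$ in the measurable case, with $C=C(d,T,K,D_0,\|\Sigma^{-1}\|)$,
\item[(ii)] for all $y\in\A$ in the Lipschitz case, with $C=C(T,L_a)$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $e=y-Y$. By \eqref{split} it suffices to prove that
\begin{equation}\label{min}
\tn{I_y}\le C\min\{\tn{e},\tn{R_y}\}.
\end{equation}

In case (i), Proposition \ref{prop_I} gives $\tn{I_y}^2\le C\Lambda_e(T)\le C\tn{e}^2$, which is finite by Fact \ref{fact_emb}. Together with \eqref{split}, it also gives
\[
\Lambda_e(t)\le2\tn{R_y}^2+C\int_0^t(t-v)^{-3/4}\Lambda_e(v)\,dv .
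\]
H\"older's inequality with exponents $5/4$ and $5$ turns this into $\Lambda_e(t)^5\le C\tn{R_y}^{10}+C\int_0^t\Lambda_e(v)^5dv$. By Gronwall's lemma $\Lambda_e(T)\le C\tn{R_y}^2$, and \eqref{min} follows.

In case (ii) we have $\|I_y'\|\le L_a\|e\|$, so $\tn{I_y}^2\le C\,\E\int_0^T\|e\|^2dt$ by Fact \ref{fact_emb}. Gronwall's lemma, applied to \eqref{split} on each trajectory, gives $\int_0^T\|e\|^2dt\le C\int_0^T\|R_y\|^2dt$. The lower bound in Fact \ref{fact_emb} now yields \eqref{min}.
\end{proof}

Although $\cJ$ contains conditional expectations, it can be sampled without nested simulation. Let $U,V$ be independent and uniform on $[0,T]$. Set $J=[U,V]$ if $U<V$, and $J=[0,U]$ otherwise. Given $U,V$, let $\tau,\tau'$ be independent and uniform on $J$. These four variables are taken independent of $(W,\tilde W,Z)$. The residual $r_y$ is a functional of $(W,Z)$, and we denote by $r_y^J$ the same functional of $(W^J,Z)$.

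\begin{proposition}\label{prop_sample}
Let $\Theta=\{T\}$, $y\in\A$ and $\E\int_0^T\|r_y\|^2dt<\infty$. Then $\cJ(y)=\E H(y)$, where
\begin{align*}
H(y)&=\|y(0)-x_0\|^2+T^2\langle r_y(U),r_y(V)\rangle\\
&\quad+T^2\bigl\langle r_y(\tau),\,r_y^J(\tau')+|J|^{1/3}r_y(\tau')\bigr\rangle .
\end{align*}
\end{proposition}
\begin{proof}
By \eqref{mu}, the law of $J$ is $T^{-2}|J|^2\mu_{[0,T]}(dJ)$. Hence $\tau$ and $\tau'$ have bounded densities by \eqref{dens}, and $H(y)$ is integrable. Write $R=R_y$. The second term of $H(y)$ has expectation $\E\|R_{[0,T]}\|^2$. For a fixed $J$, the conditional independence of $W$ and $W^J$ gives
\[
|J|^2\,\E\langle r_y(\tau),r_y^J(\tau')\rangle=\E\|\hat R_J\|^2 ,
\]
while $|J|^2\,\E\langle r_y(\tau),r_y(\tau')\rangle=\E\|R_J\|^2$. So the third term has expectation $[R]_{[0,T]}^2$.
\end{proof}

\subsection{The optimization problem and quasi-optimality}
Let $0=t_0<\dots<t_n=T$, let $\mathcal W$ be any nonempty set of parameters, and let
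\[
y_{n,\w}(t)=\mathcal N(\w,t,L(t_1),\dots,L(t_n)),\qquad \cJ_n(\w)=\cJ(y_{n,\w}),\qquad\w\in\mathcal W,
\]
where $\mathcal N$ is a neural network. To sample $H(y_{n,\w})$, we first draw $U,V,\tau,\tau'$. We then simulate $W,\tilde W,Z$ at these points and at $t_1,\dots,t_n$ from their independent increments, and apply \eqref{resample}. No bridge of $Z$ is needed. Our main result is the following.

\begin{theorem}\label{thm_cea}
Assume one of the following:
\begin{itemize}
\item[(i)] (A3), (A4) hold and $y_{n,\w}\in\A_K$ for all $\w\in\mathcal W$,
\item[(ii)] (A1), (A2) hold and $y_{n,\w}\in\A$ for all $\w\in\mathcal W$.
\end{itemize}
Then every $\w^*\in\mathcal W$ with $\cJ_n(\w^*)<\infty$ satisfies
\[
\tn{y_{n,\w^*}-Y}\le\gamma\Bigl(\inf_{\w\in\mathcal W}\tn{y_{n,\w}-Y}+\bigl(\cJ_n(\w^*)-\inf_{\w\in\mathcal W}\cJ_n(\w)\bigr)^{1/2}\Bigr).
\]
In particular, a minimizer $\w^*$ of $\cJ_n$ satisfies
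\[
\tn{y_{n,\w^*}-Y}\le\gamma\inf_{\w\in\mathcal W}\tn{y_{n,\w}-Y}.
\]
The constant $\gamma$ depends only on $d,T,K,D_0,\|\Sigma^{-1}\|$ in case (i), and only on $T,L_a$ in case (ii).
\end{theorem}
\begin{proof}
Once consistency is known, we can argue as in \cite{BP}. The lower bound in Proposition \ref{prop_cons} gives
\[
\tn{y_{n,\w^*}-Y}\le C(\inf\cJ_n)^{1/2}+C\bigl(\cJ_n(\w^*)-\inf\cJ_n\bigr)^{1/2}.
\]
The upper bound gives $(\inf\cJ_n)^{1/2}\le C\inf_\w\tn{y_{n,\w}-Y}$.
\end{proof}

\begin{remark}
The bound on the derivative in (i) can always be enforced. Let $\Pi$ be the projection onto the closed ball of radius $D_0$ centered at the origin. For $y\in\A$ put $\tilde y(t)=y(0)+\int_0^t\Pi(y'(u))\,du$. Then $\tilde y\in\A_{D_0}$ and $\|\tilde y'-Y'\|\le\|y'-Y'\|$, so $\|\tilde y-Y\|_1\le(1+\sqrt T)\|y-Y\|_1$. Take $\Theta=[0,T]$ and any family $y_{n,\w}\in\A$. By Theorem \ref{thm_cea} and Fact \ref{fact_emb}, in the measurable case a minimizer $\w^*$ of $\w\mapsto\cJ(\tilde y_{n,\w})$ satisfies
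\[
\Bigl(\E\sup_{t\le T}\|\tilde y_{n,\w^*}(t)-Y(t)\|^2\Bigr)^{1/2}\le C\inf_{\w\in\mathcal W}\|y_{n,\w}-Y\|_1 .
\]
The infimum is the one that appears in \cite[Theorem 1]{BP}. For this choice of $\Theta$ the loss contains $\E\sup_t\|\int_0^tr_y\,du\|^2$, which Proposition \ref{prop_sample} does not cover.
\end{remark}

\subsection{Rate of convergence}
Let $t_j=jT/n$ and consider the architecture
\begin{equation}\label{arch}
y_{n,\w}(0)=\w_0,\qquad y_{n,\w}'(t)=\Pi\bigl(\mathcal N_j(\w,L(t_1),\dots,L(t_j))\bigr),\quad t\in[t_j,t_{j+1}).
\end{equation}
Here $\w_0$ and $\mathcal N_0$ are trainable vectors, and for $j\ge1$ the network $\mathcal N_j$ has its own weights and one hidden layer of $k$ neurons with activation $\tanh$. These processes belong to $\A_{D_0}$. Networks of this type, with $k$ arbitrary, are dense in $L^2$ of every finite Borel measure \cite[Theorem 1]{Hornik}. Call $y$ a {\it step scheme} if it has the form \eqref{arch} with arbitrary Borel functions, bounded in norm by $D_0$, in place of the $\mathcal N_j$. Since $\Pi$ is $1$-Lipschitz, every step scheme is a $\|\cdot\|_1$-limit of processes \eqref{arch} as $k\to\infty$.

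\begin{theorem}\label{thm_rate}
Let (A3), (A4) hold, let $\alpha\in[0,1]$, and suppose that
\begin{equation}\label{holder}
\|a(t,x)-a(s,x')\|\le C_a\bigl(|t-s|^{1/2}+\|x-x'\|\bigr)^\alpha\quad\text{for }(t,x)\ne(s,x').
\end{equation}
For $\alpha=0$ this is no restriction. There is a constant $C$ such that for every $n\ge2$, every sufficiently large width $k$ (depending on $n$), and every $\w^*$, the network \eqref{arch} satisfies
\[
\tn{y_{n,\w^*}-Y}\le C\Bigl(n^{-(1+\alpha)/2}\sqrt{\ln n}+\bigl(\cJ_n(\w^*)-\inf_\w\cJ_n(\w)\bigr)^{1/2}\Bigr).
\]
\end{theorem}
\begin{proof}
Let $\delta=T/n$. By Theorem \ref{thm_cea}, Proposition \ref{prop_cons} and Fact \ref{fact_emb}, it suffices to find a step scheme $y$ with $\cJ(y)\le C\delta^{1+\alpha}\ln n$. We may assume that $n$ is large, since otherwise $y\equiv x_0$ will do. Put
\[
\Gamma_j(x,v)=\frac1\delta\int_0^\delta\E\,a(t_j+u,x+uv+\sigma L(u))\,du,\qquad x,v\in\R^d .
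\]
By (A3) and (A4), the function $x\mapsto\E\,a(t,x+\sigma L(u))$ has Lipschitz constant at most $Cu^{-1/2}$. So $\Gamma_j$ is Lipschitz in $x$, and it is Lipschitz in $v$ with constant $C\delta^{1/2}\le1/2$. The equation $v=\Gamma_j(x,v)$ therefore has a unique solution $v_j(x)$, which is continuous in $x$ and bounded by $D_0$. Define $y(0)=x_0$ and
\[
y'(t)=v_j(X_j)\quad\text{for }t\in[t_j,t_{j+1}),\qquad\text{where }X_j=y(t_j)+\sigma L(t_j).
\]
Write $R=R_y$. By the fixed point equation, $(R(t_j))_j$ is a martingale in the natural filtration of $L$.

Every L\'evy process satisfies $\E(1\wedge\|\sigma L(u)\|^2)\le Cu$. By \eqref{holder}, (A3) and Jensen's inequality, for $t\in[t_j,t_{j+1})$ both $v_j(X_j)$ and $a(t,y(t)+\sigma L(t))$ lie within $C\delta^{\alpha/2}$ of $a(t_j,X_j)$ in $L^2(\Omega)$. Hence $\E\|r_y(t)\|^2\le C\delta^\alpha$. An interval $J$ consists of full mesh cells, whose contributions to $R_J$ are orthogonal, and at most two partial cells. This and Doob's inequality give
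\[
\E\|R_J\|^2\le C\delta^\alpha|J|\min\{|J|,\delta\},\qquad\E\sup_{t\le T}\|R(t)\|^2\le C\delta^{1+\alpha}.
\]
It remains to note that $\varphi_R(J)\le C\,\E\|R_J\|^2$ and
\[
\int|J|\min\{|J|,\delta\}\,\mu_{[0,T]}(dJ)\le T\delta(2+\ln n).\qedhere
\]
\end{proof}

\begin{remark}
For $\alpha\in(0,1)$ the exponent is optimal. By \cite[Theorem 1]{EMY}, there is a bounded $\alpha$-H\"older scalar drift for which every approximation of $X(1)$ from $n$ values of $L=W$ at fixed times has mean error at least $cn^{-(1+\alpha)/2}$.

The weaker norm helps for smooth drifts too. Let $a(t,x)=\sin x$, $x_0=0$ and $\sigma L=W$. By It\^o's formula, $Y'(t)=\sin X(t)$ is at $L^2$-distance at least $c(t-t_j)^{1/2}-C(t-t_j)$ from the $\G_{t_j}$-measurable variables. So a quasi-optimality bound in $\|\cdot\|_1$ cannot give an order above $1/2$ for \eqref{arch}, whereas Theorem \ref{thm_rate} gives order $1$ up to the logarithm.
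\end{remark}

\subsection{The least-squares loss for a discontinuous drift}
Fact \ref{fact_emb} gives $\cJ(y)\le C\bL(y)$. Hence, by Proposition \ref{prop_cons}, in the measurable case we still have $\E\sup_t\|y(t)-Y(t)\|^2\le C\bL(y)$ for $y\in\A_K$. Quasi-optimality, however, is lost.

\begin{proposition}\label{prop_fail}
Let $d=m=T=\sigma=D_0=1$, $L=W$, $x_0=0$ and $a(t,x)=\mathbf 1_{[0,\infty)}(x)$. There is $c>0$ such that for every $\varepsilon\in(0,1)$ one can find $n$, $k$ and two networks $y_1,y_2$ of the form \eqref{arch} with
\[
\bL(y_2)<\bL(y_1),\qquad\|y_1-Y\|_1\le2\varepsilon,\qquad\inf_{t\in[0,1]}\bigl(\E|y_2(t)-Y(t)|^2\bigr)^{1/2}\ge c\sqrt\varepsilon .
\]
\end{proposition}
\begin{proof}
Let $x\in[-1,0)$. The drift vanishes on $(-\infty,x]$, and $X(1)\le W(1)+1$. By Tanaka's formula, the local time of $X$ at $x$ up to time $1$ has expectation
\[
2\,\E(X(1)-x)^-\ge2\,\E(W(1)+2)^-=:c_1>0 .
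\]
Put $Y_1=Y+\varepsilon$, so that $\|Y_1-Y\|_1=\varepsilon$. The occupation times formula gives
\[
\bL(Y_1)\ge\E\int_0^1\mathbf 1_{[-\varepsilon,0)}(X(t))\,dt\ge c_1\varepsilon .
\]
Let $Y_2$ solve \eqref{rode} with initial value $\eta=\frac12\sqrt{c_1\varepsilon}$. Then $\bL(Y_2)=c_1\varepsilon/4$. Since $a$ is nondecreasing, $Y_2-Y$ cannot decrease while it is positive. Hence $Y_2-Y\ge\eta$ on $[0,1]$.

It remains to approximate $Y_1,Y_2$ by networks. For $n=2^l$ consider the $\sigma$-field on $(0,1]\times\Omega$ generated by the sets $(t_j,t_{j+1}]\times B$ with $B\in\sigma(W(t_1),\dots,W(t_j))$. These $\sigma$-fields increase, up to null sets, to the predictable one. Conditioning $Y_i'$ on them shows, by martingale convergence, that $Y_i$ is a $\|\cdot\|_1$-limit of step schemes, and hence of networks \eqref{arch}. By Girsanov's theorem $Y_i(t)+W(t)\ne0$ almost everywhere, so $\bL$ is $\|\cdot\|_1$-continuous at $Y_i$ by dominated convergence. Sufficiently close approximations have the required properties with $c=\sqrt{c_1}/4$.
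\end{proof}

Thus the constant of \cite[Theorem 1]{BP}, which for Lipschitz drifts is the same for all families of networks, has no counterpart for this drift. This remains true if the error of the minimizer is measured only at $T$ or in $L^2([0,T]\times\Omega)$.

\section{Appendix}
Let $b$, $\partial$ and $g_J$ be as in Section 3. Davie \cite[Proposition 2.1]{Davie} proved that, for Borel $f$ with $|f|\le1$ and $x\in\R^d$,
\[
\E\Bigl(\int_0^1\bigl(f(u,W(u)+x)-f(u,W(u))\bigr)du\Bigr)^4\le C\|x\|^4 .
\]
Passing to the limit in difference quotients and rescaling, we get
\begin{equation}\label{davie}
\E\Bigl(\int_s^t\partial b(u,x+W_{[s,u]})\,du\Bigr)^4\le C(t-s)^2,\qquad x\in\R^d .
\end{equation}

The following consequence of Girsanov's theorem is standard.

\begin{lemma}\label{lem_gir}
Let $B$ be a Wiener process on $[s,t]$ for some filtration, and let $\vartheta$ be progressively measurable with $\int_s^t\|\vartheta\|^2du\le c$, where $c$ is a constant. Put $\tilde B=B+\int_s^\cdot\vartheta\,du$. Every bounded Borel functional $\Phi$ satisfies
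\[
|\E\Phi(\tilde B)-\E\Phi(B)|\le(\exp(c)-1)^{1/2}\bigl(\E\Phi(B)^2\bigr)^{1/2}.
\]
\end{lemma}
\begin{proof}
The process $\tilde B$ is a Wiener process under a measure $\mathbb Q$ for which $M=d\mathbb P/d\mathbb Q$ is the stochastic exponential of $\int\vartheta\,d\tilde B$. We have $\E_{\mathbb Q}M=1$ and $\E_{\mathbb Q}M^2\le\exp(c)$. The difference to be estimated equals $\E_{\mathbb Q}[(M-1)\Phi(\tilde B)]$, and the Cauchy--Schwarz inequality applies.
\end{proof}

\begin{lemma}\label{lem_bridge}
Let $\beta$ be a Brownian bridge on $J=[s,t]$ from $x$ to $x'$, and let $h=|J|$. With $C=C(d)$:
\begin{itemize}
\item[(a)] $\E\bigl(\int_s^v\partial b(u,\beta(u))\,du\bigr)^2\le Ch$ for all $v\in J$,
\item[(b)] $|g_J(x,x')-g_J(z,z')|\le Ch^{1/4}(\|x-z\|+\|x'-z'\|)^{1/2}$ for all $z,z'\in\R^d$,
\item[(c)] $\E S_J(\beta)^2\le Ch^2$, where
\[
S_J(\beta)=\iint_{s<p<q<t}\frac{g_{[p,q]}(\beta(p),\beta(q))^2}{(q-p)^2}\,dp\,dq .
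\]
\end{itemize}
\end{lemma}
\begin{proof}
For (a), absorb the mean of $\beta$ and the factor $\mathbf 1_{[s,v]}$ into $b$. We may then assume that $x=x'=0$ and $v=t$. On the first half of $J$, the law of $\beta$ has density at most $2^{d/2}$ with respect to the Wiener measure, so \eqref{davie} applies. The second half is handled by time reversal.

Let $P_v$ denote convolution with the normal law $N(0,v\,\mathrm{Id})$, let $b_u=b(u,\cdot)$, and write $\rho=\lambda(1-\lambda)$ for $\lambda\in(0,1)$. With $\ell=q-p$ we have
\begin{equation}\label{gformula}
g_{[p,q]}(z,z')=\ell\int_0^1\partial P_{\rho\ell}b_{p+\lambda\ell}\bigl((1-\lambda)z+\lambda z'\bigr)\,d\lambda .
\end{equation}
The bounds $|\partial P_vb_u|\le Cv^{-1/2}$ and $\|\nabla\partial P_vb_u\|\le Cv^{-1}$ show that $\partial P_vb_u$ is $\frac12$-H\"older with constant $Cv^{-3/4}$. Since $\rho^{-3/4}$ is integrable, (b) follows.

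For (c), let $\zeta$ be the integrand in \eqref{gformula} at $z=\beta(p)$, $z'=\beta(q)$. As $\int_0^1\rho^{-1/2}d\lambda=\pi$, we have $(\int_0^1\zeta\,d\lambda)^2\le\pi\int_0^1\rho^{1/2}\zeta^2d\lambda$. For fixed $\lambda$ substitute $p=u-\lambda\ell$ and $q=u+(1-\lambda)\ell$. The Jacobian is $1$, so
\[
S_J(\beta)\le\pi\int_0^1\rho^{-1/2}\int_JQ_{u,\lambda}\,du\,d\lambda,\qquad Q_{u,\lambda}=\int_0^{\ell_0}\|\nabla P_{\rho\ell}b_u(\eta_\ell)\|^2\rho\,d\ell .
\]
Here $\eta_\ell=(1-\lambda)\beta(p)+\lambda\beta(q)$, and $\ell_0$ is the largest $\ell$ with $[p,q]\subset J$.

Fix $u$ and $\lambda$, and let $\ell$ decrease from $\ell_0$ to $0$. The intervals $[p,q]$ shrink to $u$, so the $\sigma$-fields generated by $\beta$ outside $(p,q)$ increase. Given such a $\sigma$-field, $\beta(u)$ has law $N(\eta_\ell,\rho\ell\,\mathrm{Id})$. Thus $\eta_\ell$ is a continuous martingale with bracket $\rho(\ell_0-\ell)\mathrm{Id}$. By It\^o's formula, $P_{\rho\ell}b_u(\eta_\ell)$ is a martingale with total quadratic variation $Q_{u,\lambda}$. It takes values in $[-1,1]$, so $\E Q_{u,\lambda}^2\le C$ by the Burkholder--Davis--Gundy inequality. Minkowski's inequality gives (c).
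\end{proof}

The last lemma is a form of the inequalities of Fefferman and Garsia, see \cite{Garsia}. We include a proof of the version that we need.

\begin{lemma}\label{lem_fef}
Let $f_1,f_2\ge0$ be bounded, measurable and adapted processes on $[s,t]$. Suppose that $\E_u\int_u^tf_2^2\,dv\le c$ for a constant $c$ and all $u\in[s,t]$. Then
\[
\E\Bigl(\int_s^tf_1f_2\,dv\Bigr)^2\le4c\,\E\int_s^tf_1^2\,dv .
\]
\end{lemma}
\begin{proof}
Let $\chi(u)=(\int_s^uf_1^2\,dv)^{1/2}$ and $M=\int_s^tf_2^2\chi\,dv$. With the convention $0/0=0$,
\[
\Bigl(\int_s^tf_1f_2\,dv\Bigr)^2\le M\int_s^t\frac{f_1^2}{\chi}\,dv=2M\chi(t).
\]
Since $\chi$ is adapted and nondecreasing,
\[
\E_u\int_u^tf_2^2\chi\,dv=\E_u\Bigl[\chi(u)\int_u^tf_2^2\,dv+\int_u^t\Bigl(\int_x^tf_2^2\,dv\Bigr)d\chi(x)\Bigr]\le c\,\E_u\chi(t).
\]
Consequently,
\[
\E M^2=2\,\E\int_s^tf_2(u)^2\chi(u)\,\E_u\Bigl[\int_u^tf_2^2\chi\,dv\Bigr]du\le2c\,\E[M\chi(t)].
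\]
By the Cauchy--Schwarz inequality, $\E M^2\le4c^2\,\E\chi(t)^2$, and then $2\,\E[M\chi(t)]\le4c\,\E\chi(t)^2$.
\end{proof}

\section{Conclusion and open problems}
With a resampled loss, StPINNs are quasi-optimal for every bounded measurable drift, as long as the noise has a nondegenerate Gaussian part. For H\"older drifts, sufficiently wide minimizers converge at the optimal order, up to a logarithm. We have not bounded the width required in Theorem \ref{thm_rate}, and we have not tested the method numerically. As in \cite{BP}, the optimization error remains a term in the estimate. For a discontinuous drift the sample $H(y_{n,\w})$ need not be differentiable in $\w$, so training requires a separate study. Irregular drifts combined with pure-jump or multiplicative noise are not covered by our argument.

\end{document}
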